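# Infinite-Order Richardson-Romberg Extrapolation of Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Langevin Dynamics (SGLD) with step size $\gamma$ has a bias of order $\gamma$. Durmus et al. reduced it to order $\gamma^2$ by Richardson-Romberg extrapolation. We determine how far extrapolation can go. For analytic potentials, convex or not, we combine unmodified SGLD chains so that the bias in total variation is $\exp(-\Omega(\gamma^{-1/4}))$, where $\gamma$ is the smallest step size. The absolute weights sum to less than 3, and all the chains together cost less than twice the finest one. The exponent $1/4$ is optimal among all rules with bounded weights, even for strongly convex potentials on the line with exact gradients. After $K$ gradient evaluations the mean squared error is $\mathcal O(\log^4K/K)$, which is optimal for independent chains. In the strongly convex case, a bias $\varepsilon$ costs $\sqrt d\,\mathrm{polylog}(d/\varepsilon)$ iterations in dimension $d$, at fixed conditioning and noise per coordinate. The noise covariance enters through its Frobenius norm instead of its trace. The upper bounds rest on a Talay-Tubaro expansion with sharp control of all orders.

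## 1 Introduction

Stochastic Gradient Markov Chain Monte Carlo (SG-MCMC) methods make Bayesian inference affordable on large data sets by using mini-batches and omitting the accept-reject step. The price is a bias. For SGLD [1] with step size $\gamma$ the bias has order $\gamma$, and the mean squared error (MSE) after $K$ iterations has order $K^{-2/3}$ [2].

Durmus, Şimşekli, Moulines, Badeau and Richard [3] applied Richardson-Romberg (RR) extrapolation to two SGLD chains and obtained a bias $\mathcal O(\gamma^2)$ and an MSE $\mathcal O(K^{-4/5})$. Recent noise-corrected integrators have the same orders [4]. The authors of [3] pointed out that the extrapolation can be repeated. The known expansions of the bias [5–7] hold at each fixed order with unspecified constants. They therefore do not tell us when to stop, what accuracy can be reached, or whether the gain survives in high dimension.

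In this paper, we answer these questions for analytic potentials. Let $\Theta$ be the parameter defined in Section 4. For a convex potential, it is essentially $\sqrt d$ plus the Frobenius norm of the covariance of the gradient noise. We show that a bias $\varepsilon$ is reached, for all bounded measurable test functions at once, with smallest step size

$$\gamma\asymp\frac1{\Theta\log^4(H/\varepsilon)},$$

where $H$ is polynomial in the problem parameters. We also show that the power 4 and the linear dependence on $\Theta$ are each necessary.

Thus SGLD itself, followed by a weighted average, is a high-accuracy method for computing expectations. The closest guarantee we know is due to Chen, Chewi, Daskalakis and Rakhlin [8]. For an $\alpha$-strongly convex, 1-smooth potential, their rejection-based proximal sampler uses $\tilde{\mathcal O}((\sqrt d+\sigma^2)/\alpha)$ stochastic gradients, where $\sigma^2$ is at least of the order of the trace of the noise covariance. Our bound is $\tilde{\mathcal O}(\Theta/\alpha)$, and for isotropic noise its noise term is smaller by a factor $\sqrt d$. With exact gradients it matches the $\sqrt d/\alpha$ complexity of the Metropolis-adjusted Langevin algorithm [9]. Those methods return samples and need no analyticity, whereas extrapolation returns a signed combination of samples.

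MSE rates equal or close to $1/K$ are also available from coupled multilevel schemes under contractivity assumptions [10, 11] and from piecewise deterministic samplers [12]. Our upper bounds need no coupling between the chains. Our lower bound on the bias holds for any coupling, and our lower bound on the MSE concerns independent chains.

## 2 Preliminaries

### 2.1 Stochastic Gradient Langevin Dynamics

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$. Let $G$ be a random vector field with $\mathbb EG(x)=\nabla U(x)$, and write $\xi=G-\nabla U$. SGLD is the chain

$$\theta_{k+1}=\theta_k-\gamma G_{k+1}(\theta_k)+\sqrt{2\gamma}\,Z_{k+1},\tag{1}$$

where the $G_k$ are copies of $G$, the $Z_k$ are standard Gaussian vectors, and all are independent. We denote its kernel by $Q_\gamma$ and its invariant law by $\pi_\gamma$. We set $\pi_0=\pi$ and $\|\nu\|_{\rm TV}=\sup_{|f|\le1}|\nu(f)|$. The letter $c$ denotes positive absolute constants that may change from line to line.

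### 2.2 Richardson-Romberg Extrapolation

An *extrapolation rule* consists of finitely many step sizes $\gamma_j\in(0,1]$ and real weights $w_j$. It approximates $\pi$ by $\sum_jw_j\pi_{\gamma_j}$. The rule of [3] is $2\pi_{\gamma/2}-\pi_\gamma$, and rules with more terms are studied in [10, 13].

An average over $K_j$ iterations of chain $j$ has variance of order $1/(K_j\gamma_j)$. For independent chains, the best allocation of $K$ iterations then gives a variance of order $V/K$, where

$$V=\Big(\sum_j|w_j|\gamma_j^{-1/2}\Big)^2.\tag{2}$$

We call $V$ the *cost* of the rule. Our aim is to find the smallest bias at a given cost.

## 3 Stochastic Gradient Chebyshev-Richardson Langevin Dynamics

We place the step sizes at Chebyshev points. This is a classical way to stabilize extrapolation, and it has been used to reduce Trotter errors in quantum simulation [14, 15]. For $n\ge1$ and $j=0,\dots,n$, set

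$$\gamma_j=\gamma\Big(1+2n^2\sin^2\frac{j\pi}{2n}\Big),\qquad w_j=\prod_{i\ne j}\frac{\gamma_i}{\gamma_i-\gamma_j}.\tag{3}$$

Fix a horizon $T\ge1$ and let $K_j=\lceil T/\gamma_j\rceil$. Run (1) from $\theta_0$ with each step size $\gamma_j$, and return

$$\hat\pi(f)=\sum_{j=0}^n\frac{w_j}{K_j}\sum_{k=K_j+1}^{2K_j}f(\theta_k^{(j)}).\tag{4}$$

We call this algorithm Stochastic Gradient Chebyshev-Richardson Langevin Dynamics (SGCRLD). As in [3], the law of $G$ must be the same in every chain. The dependence between the chains is arbitrary.

**Lemma 1.** *For every polynomial $P$ of degree at most $n$, $\sum_jw_jP(\gamma_j)=P(0)$. Moreover,*

$$\gamma\le\gamma_j\le3n^2\gamma,\qquad\sum_j|w_j|<3,\qquad\sum_j\gamma_j^{-1}<2\gamma^{-1}.$$

*Proof.* The first claim is Lagrange interpolation. The map $t\mapsto1-(t-\gamma)/(n^2\gamma)$ sends $\gamma_j$ to $\cos(j\pi/n)$. There the Chebyshev polynomial $T_n$ equals $(-1)^j$, which is the sign of $w_j$. Hence $\sum_j|w_j|=T_n(1+n^{-2})\le\cosh\sqrt2<3$. The other bounds follow from $1+2j^2\le\gamma_j/\gamma\le1+2n^2$. ∎

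In particular $V\le9/\gamma$. If all $\gamma_j\le1$, then (4) uses at most $8T/\gamma$ gradients, whatever the value of $n$.

## 4 Convergence Analysis

We use three assumptions, stated precisely in the supplementary document together with the full proofs.

- **A1** says that $\nabla U$ is analytic at unit scale, that $\nabla^2U\succeq-\rho\,\mathrm{Id}$, and that $\pi$ has a Poincaré constant $C_P$.
- **A2** says that the noise is analytic. A number $\Sigma\ge\sqrt d$ bounds its size and the Frobenius norm of its covariance.
- **A3** says that SGLD converges to its own invariant law with time constant $\tau$ and prefactor $R$.

Under A1 and A2, assumption A3 holds for all dissipative potentials once $\Sigma$ is large enough (Lemma S1). Define

$$\Theta=\Sigma\sqrt{1+\rho C_P},\qquad H=\tau\Theta R^2.$$

For convex $U$ we have $\Theta=\Sigma$. We first bound all orders of the Talay-Tubaro expansion.

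**Theorem 1.** *There is an absolute constant $c_0\ge1$ such that, under A1–A3, there exist functions $u_0=1,u_1,u_2,\dots$ with the following property. For all $n\ge1$ and $0<\gamma\le1/(c_0\Theta n^2)$,*

$$\|u_n\|_{L^2(\pi)}\le(c_0\Theta n^2)^n,\qquad\Big\|\pi_\gamma-\sum_{k<n}\gamma^ku_k\pi\Big\|_{\rm TV}\le H(c_0\Theta n^2\gamma)^n.$$

*Proof (Sketch).* As in [6, 7], the $u_k$ solve a hierarchy of Poisson equations. We estimate them in a shrinking scale of analytic norms, in the spirit of backward error analysis for differential equations [16]. A three-term recurrence puts the Taylor coefficients of $Q_\gamma$ in divergence form. Each order then costs two derivatives and one factor $\Theta$. See Section S2. ∎

The next result bounds the bias and the MSE of SGCRLD.

**Theorem 2.** *Assume A1–A3 and $|\theta_0|\le R$, and take $\gamma=1/(9c_0\Theta n^4)$ in (3). Then $\|\sum_jw_j\pi_{\gamma_j}-\pi\|_{\rm TV}\le3^{1-n}H$. For every measurable $f$ with $|f|\le1$, we have $|\hat\pi(f)|\le3$ and*

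$$\text{BIAS:}\quad|\mathbb E\hat\pi(f)-\pi(f)|\le3^{1-n}H+6R^2e^{-T/\tau},$$

$$\text{MSE:}\quad\mathbb E\{\hat\pi(f)-\pi(f)\}^2\le c\{9^{-n}H^2+\tau\log(2R)/T\}.$$

*Proof (Sketch).* The weights remove the terms $\gamma^ku_k$ with $1\le k<n$ and amplify all other errors by at most 3. See Section S2.4. ∎

Since $n\asymp(\Theta\gamma)^{-1/4}$, the stationary bias is at most $3H\exp(-c(\Theta\gamma)^{-1/4})$. For $\varepsilon\le1$, the choices $n=\lceil\log(6H/\varepsilon)\rceil$ and $T=\tau\log(12H/\varepsilon)$ give a bias at most $\varepsilon$ with

$$c\,\tau\Theta\log^5(2H/\varepsilon)\quad\text{gradient evaluations.}\tag{5}$$

If $U$ is $\alpha$-strongly convex and the mini-batch potentials are convex, then $\tau\Theta=2\Sigma/\alpha$ by Lemma S1.

Given instead a budget of $K$ gradients, take $n=\lceil\log(2HK)\rceil$ and $T=K\gamma/8$, returning 0 if $T<1$. Then

$$\text{MSE}\le c\,\tau\Theta\log(2R)\,\frac{\log^4(2HK)}K.\tag{6}$$

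We now show that the fourth power cannot be avoided. Let $\mathcal U$ be the set of potentials on $\mathbb R$ that satisfy A1 and $U''\ge1/4$, used with exact gradients.

**Theorem 3.** *a) Every extrapolation rule of cost $V$ satisfies*

$$\sup_{U\in\mathcal U}\Big\|\sum_jw_j\pi_{\gamma_j}-\pi\Big\|_{\rm TV}\ge\exp\big(-c(1+V)^{1/4}\big).$$

*b) Apply any rule to averages of $K_j\ge1/\gamma_j$ consecutive states of independent stationary chains, and let $K=\sum_jK_j$. The supremum of the MSE over $U\in\mathcal U$ and $|f|\le1$ is at least $c\log^4K/K$.*

*Proof (Sketch).* We perturb Gaussian targets at frequencies of order $\ell$. Combinations of the linear responses are rational functions of the step size, with poles at distance of order $\ell^{-2}$ from the origin. We isolate these poles and build from them a function that equals 1 at zero and is $\mathcal O(\ell^{-2}t^{-1/2})$ at step size $t$. A rule with bias much smaller than $e^{-\ell}$ must extrapolate this function correctly, which requires $V\gtrsim\ell^4$. See Section S3. ∎

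On $\mathcal U$, after a translation, $\Theta$ and $H$ are absolute constants. Hence, as $V\to\infty$, the smallest worst-case bias $b^\star(V)$ among rules of cost at most $V$ satisfies

$$\log(1/b^\star(V))\asymp V^{1/4},$$

and SGCRLD attains this order. A rule with bounded $\sum_j|w_j|$ and smallest step $\gamma$ has $V=\mathcal O(1/\gamma)$, so the exponent in $\exp(-c\gamma^{-1/4})$ is optimal.

It also follows that $n^2$ cannot be replaced by $o(n^2)$ in Theorem 1. Otherwise (3) would reach a bias $\mathcal O(3^{-n})$ on $\mathcal U$ at cost $o(n^4)$.

## 5 Examples

### 5.1 Gaussian Model

Let $U(x)=|x|^2/2$, and let $\xi$ have independent coordinates, uniform on $\{-\sigma,\sigma\}$ and constant in $x$. The assumptions hold with $\Theta=\Sigma=(1+\sigma^2)\sqrt d$. In this model, the step size must scale as $1/\Theta$ even for constant accuracy.

**Proposition 4.** *Let $A\ge1$ and $d\ge64A$. If $\sum_j|w_j|\le A$ and all $\gamma_j\ge16\sqrt A/\Theta$, then $\|\sum_jw_j\pi_{\gamma_j}-\pi\|_{\rm TV}\ge3/8$.*

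*Proof.* Under $\pi_t$ the coordinates are independent and centered, with variance $v=(2+t\sigma^2)/(2-t)$ and fourth moment at most $3v^2$. Note that $v-1\ge t\Theta/(2\sqrt d)$. Let $E=\{|x|^2\le d+4\sqrt d\}$. Chebyshev's inequality gives $\pi(E)\ge7/8$ and, for $t\Theta\ge16\sqrt A$,

$$\pi_t(E)\le\frac{8v^2}{d(v-1)^2}\le\frac{16}d+\frac{64}{(t\Theta)^2}\le\frac1{2A}.$$

So the rule gives $E$ a mass of at most $1/2$. ∎

### 5.2 Large-Scale Regression

Let $U(x)=\alpha|x|^2/2+\sum_{i=1}^N\phi_i(a_i\cdot x)$, scaled so that $\sum_ia_ia_i^\top\preceq\mathrm{Id}$ and $0<\alpha\le1/3$. Suppose that $|\phi_i^{(k+1)}|\le k!(2/3)^k$ for all $k\ge0$. This covers the logistic loss and the non-convex robust loss $\phi_i(z)=\log(1+(z-y_i)^2/4)$. Draw mini-batches of size $B\le N$ with replacement.

By Schur's product theorem, the Gram matrix of $(a_i^{\otimes k})_i$ has operator norm at most 1 for every $k\ge1$. This gives the derivative bounds in A1. It also shows that, for a uniform index $I$, the second moment matrix of $N\phi_I^{(k+1)}a_I^{\otimes(k+1)}/k!$ has operator norm at most $N$. Its trace is at most $Nd$, so its Frobenius norm is at most $N\sqrt d$. Thus A2 holds with

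$$\Sigma=N\sqrt d/B+2N\max_i|a_i|.$$

The potential is dissipative, so Lemma S1 and Theorem 2 apply to both losses. For logistic regression, (5) is $\tilde{\mathcal O}(\Sigma/\alpha)$ iterations.

## 6 Conclusion

We identified the limit of RR extrapolation for SGLD on analytic targets. The logarithm of the best bias at cost $V$ has order $-V^{1/4}$, and Chebyshev step sizes attain it. The dependence on the accuracy and the dependence on dimension and noise are each sharp, although we have not shown that their product is necessary on a single problem. The analysis assumes Lipschitz gradients and bounded noise, so it does not cover the matrix factorization model of [3].

---

# Supplementary Document

## S1 Assumptions for the Theoretical Analysis

**Notation.** For a tensor, $|\cdot|$ is the Frobenius norm over all indices. We write $D^k$ for the tensor of $k$-th derivatives, and $\|u\|=\pi(|u|^2)^{1/2}$. Scalar operators act on tensor fields entry by entry.

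**A1.** *$U$ is smooth and $|D^k(w\cdot\nabla U)(x)|\le k!\,|w|$ for all $k\ge1$ and $x,w\in\mathbb R^d$. For some $\rho\in[0,1]$ and $C_P<\infty$, we have $\nabla^2U\succeq-\rho\,\mathrm{Id}$ and $\mathrm{Var}_\pi(g)\le C_P\|Dg\|^2$ for all $g\in H^1(\pi)$.*

Bounds of the form $k!L^{(k+1)/2}|w|$ reduce to A1 by rescaling $x$. The case $k=2$ is the strongly Lipschitz Hessian condition of [17].

**A2.** *$G$ is almost surely smooth. There is $\Sigma\ge\sqrt d$ such that, for all $k\ge0$ and all $x$, the tensor $Y_k=D^k\xi(x)/k!$ satisfies $|Y_k|\le\Sigma$ almost surely and $|\mathbb E[Y_k\otimes Y_k]|\le\Sigma$.*

**A3.** *There are $\tau,R\ge1$ such that, for $0<\gamma\le1/(2\Sigma)$, the kernel $Q_\gamma$ has an invariant law $\pi_\gamma$ and*

$$\|\delta_xQ_\gamma^k-\pi_\gamma\|_{\rm TV}\le R(1+|x|)e^{-k\gamma/\tau}\qquad(x\in\mathbb R^d,\ k\ge0).$$

*The second moments of $\pi$ and of these $\pi_\gamma$ are at most $R^2$.*

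**Lemma S1.** *Assume A2 and the derivative bounds in A1. The Poincaré inequality and A3 hold in each of the following cases.*

*a) $U$ is $\alpha$-strongly convex with minimum at 0, and $G$ is almost surely the gradient of a convex function. One can take $\tau=2/\alpha$ and $R=c\Sigma^2/\sqrt\alpha$.*

*b) $U$ is dissipative, that is, $x\cdot\nabla U(x)\ge a|x|^2-b$ with $a>0$, and $\Sigma$ is chosen at least $1/a$.*

*Proof.* Both cases are dissipative, which implies a Poincaré inequality [19]. The field $G$ is $2\Sigma$-Lipschitz.

Let $m=\lceil1/\gamma\rceil$, and let $(\theta_k)$ start at $x$. The sequence $\theta_k+(1-k/m)(y-x)$ starts at $y$, ends at $\theta_m$, and follows (1) with an additional drift of size at most $3\gamma\Sigma|x-y|$ per step. The chain rule for relative entropy gives

$$\mathrm{KL}(\delta_xQ_\gamma^m\,\|\,\delta_yQ_\gamma^m)\le\tfrac92\Sigma^2|x-y|^2.\tag{S1}$$

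a) By cocoercivity, $\mathbb E|x-y-\gamma(G(x)-G(y))|^2\le(1-\alpha\gamma)|x-y|^2$. So $Q_\gamma$ contracts the Wasserstein distance $W_2$ by a factor $e^{-\alpha\gamma/2}$. Also $\mathbb E|\theta_1|^2\le(1-\alpha\gamma)|x|^2+3\gamma\Sigma^2$, so $\pi_\gamma$ has second moment at most $3\Sigma^2/\alpha$. That of $\pi$ is at most $d/\alpha$. For $k\ge m$, use the contraction for $k-m$ steps, then (S1) and Pinsker's inequality. For $k<m$ the claim is trivial.

b) Since $\gamma\le a/2$, we have $\mathbb E|\theta_1|^2\le(1-a\gamma)|x|^2+b'\gamma$, with $b'$ independent of $\gamma$. This bounds the second moments and gives $\mathbb E|\theta_m|\le e^{-a/2}|x|+\sqrt{b'/a}$. By (S1) and the Bretagnolle-Huber inequality, $\delta_xQ_\gamma^m$ and $\delta_yQ_\gamma^m$ have overlap bounded below for $x,y$ in any ball, uniformly in $\gamma$. Under these drift and overlap conditions, Harris' theorem [18] gives geometric convergence of $Q_\gamma^m$ in total variation with prefactor proportional to $1+|x|$. Its constants depend only on those in the two conditions. ∎

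## S2 Upper Bounds

### S2.1 Analytic norms

Let $\partial_i^*=-\partial_i+\partial_iU$ be the adjoint of $\partial_i$ in $L^2(\pi)$. The operators $\partial_i^*$ commute with each other. Let $D^*v=\sum_i\partial_i^*v_i$, which contracts one index of a tensor field. For a compactly supported vector field, integration by parts gives

$$\|D^*v\|^2=\pi\Big(\sum_{i,l}\partial_iv_l\,\partial_lv_i+v^\top\nabla^2U\,v\Big).$$

Since $-\rho\,\mathrm{Id}\preceq\nabla^2U\preceq\mathrm{Id}$, it follows that

$$\|D^*v\|\le\|Dv\|+\|v\|,\qquad\|D^2g\|^2\le\|D^*Dg\|^2+\rho\|Dg\|^2.\tag{S2}$$

The first inequality extends to smooth $v\in H^1(\pi)$, and the second to smooth $g\in H^1(\pi)$ with $D^*Dg\in L^2(\pi)$. To see this, multiply by cutoffs $\chi(\cdot/L)$ and let $L\to\infty$, using the linear growth of $\nabla U$.

Let $\mathcal H$ be the space of smooth tensor fields with all derivatives in $L^2(\pi)$. For $u\in\mathcal H$ and $0\le s\le1/4$, set

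$$N_s(u)=\sum_{m\ge0}\frac{s^m}{m!}\|D^mu\|,\qquad\text{so that}\quad N_s(Du)=\partial_sN_s(u).$$

By Leibniz's rule, multiplication by a tensor field $F$, with or without contraction, has $N_s$-operator norm at most $\sum_ks^k\sup_x|D^kF(x)|/k!$.

In the commutator $D^mD^*v-D^*D^mv$, there are $\binom mk$ terms in which $k\ge1$ derivatives fall on $\nabla U$. In each of them the index of $\nabla U$ is contracted with $v$. So A1 gives

$$|D^mD^*v-D^*D^mv|\le\sum_{k=1}^m\binom mkk!\,|D^{m-k}v|.\tag{S3}$$

Write $\ll$ for coefficientwise inequality between power series in $s$. By (S2) and (S3), $D^*$ preserves $\mathcal H$ and

$$N_s(D^*v)\ll\Big(\partial_s+\frac1{1-s}\Big)N_s(v).\tag{S4}$$

The next lemma shows that the Poisson equation recovers two derivatives, with no explicit dependence on $d$.

**Lemma S2.** *For a matrix field $v\in\mathcal H$, the equation $D^*Du=D^*D^*v$ has a unique solution $u\in\mathcal H$ with $\pi(u)=0$. For $s\le1/4$,*

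$$N_s(u)\le c\sqrt{1+\rho C_P}\;N_s(v).$$

*Proof.* Let $h\in\mathcal H$ have mean zero. The Poincaré inequality gives a unique centered solution $u\in H^1(\pi)$ of $D^*Du=h$, and $u$ is smooth by elliptic regularity. Apply (S3) to $Du$, and the second inequality of (S2) to $D^mu$. By induction on $m$, we find that $u\in\mathcal H$ and

$$N_s(D^2u)\ll N_s(h)+\frac{N_s(Du)}{1-s}.$$

Also $N_s(Du)\ll\|Du\|+sN_s(D^2u)$. Applying both inequalities to partial sums and absorbing the last term gives

$$N_s(D^2u)\le\tfrac32N_s(h)+2\|Du\|.\tag{S5}$$

Now let $h=D^*D^*v$. Testing the equation against $u$ gives $\|Du\|\le\|D^*v\|\le\|Dv\|+\|v\|$. If $g\in\mathcal H$ solves $D^*Dg=u$, then $\|Dg\|^2\le C_P\|u\|^2$, and (S2) yields

$$\|u\|^2=\pi(\langle v,D^2g\rangle)\le\sqrt{1+\rho C_P}\,\|v\|\,\|u\|.$$

Two applications of (S4) give $N_s(h)\le(\partial_s^2+3\partial_s+4)N_s(v)$. Insert these bounds and (S5) into

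$$N_s(u)=\|u\|+s\|Du\|+\int_0^s(s-t)N_t(D^2u)\,dt.$$

The claim follows, because $s\|Dv\|\le N_s(v)$ and $\int_0^s(s-t)\,\partial_t^iN_t(v)\,dt\le N_s(v)$ for $i=0,1,2$. ∎

Fix $n\ge1$, and put $\delta=1/(8n+8)$ and $p=18n$. For $0\le i\le2n+2$, define the norm of *level* $i$ by

$$\|u\|_{(i)}=N_{1/4-i\delta}(u).$$

These norms decrease with $i$ and dominate $\|u\|$. We say that an operator has *order $j$ and size $a$* if it maps level $i$ to level $i+j$ with norm at most $a$, whenever both levels exist. Under composition, orders add and sizes multiply.

By convexity, $\partial_sN_s\le N_{s+\delta}/\delta$. With (S4), this shows that **$D$ and $D^*$ have order 1 and size $p$**.

### S2.2 The Taylor coefficients of the kernel

For $f\in C_c^\infty$, we have $Q_tf(x)=\mathbb E[(e^{t\Delta}f)(x-tG(x))]$. Therefore

$$\partial_t^jQ_tf(x)=\mathbb E\Big[\big((\Delta-g\cdot\nabla)^je^{t\Delta}f\big)(x-tg)\Big|_{g=G(x)}\Big].\tag{S6}$$

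Let $A_j=\frac1{j!}\partial_t^jQ_t|_{t=0}$, and let $A_j^*$ be its formal adjoint in $L^2(\pi)$. Then $A_0=\mathrm{Id}$ and $A_1=A_1^*=-D^*D$.

**Lemma S3.** *For $2\le j\le n+1$, we have $A_j^*=(D^*)^jB_j$, where $B_j$ preserves $\mathcal H$ and has order $j$ and size $3(2p)^j\Sigma^{j-1}$.*

*Proof.* Let $P_jf(x)=(\Delta-g\cdot\nabla)^jf(x)|_{g=\nabla U(x)}$. Differentiating the coefficient gives

$$\partial_iP_j=P_j\partial_i-j\sum_l(\partial_i\partial_lU)P_{j-1}\partial_l.$$

Substituting this in $P_{j+1}=\sum_i\{P_j\partial_i^2-(\partial_iU)P_j\partial_i\}$, we obtain the recurrence

$$P_{j+1}=-\sum_i\partial_i^*P_j\partial_i+j\sum_{i,l}(\partial_i\partial_lU)P_{j-1}\partial_i\partial_l.$$

Taking adjoints shows that $P_j^*=(D^*)^jW_j$, where

$$W_0=\mathrm{Id},\qquad W_{j+1}u=-W_j(Du)+jW_{j-1}(\nabla^2U\otimes u).$$

By A1, $|D^k\nabla^2U|\le(k+1)!\sqrt d$. So multiplication by $\nabla^2U$ has order 0 and size $2\Sigma$. Since $2n\le p$, induction shows that $W_j$ has order $j$ and size $(2p)^j\Sigma^{\lfloor j/2\rfloor}$ for $j\le n+1$.

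Next let $M_i=\mathbb E[\xi^{\otimes i}]$, so that $M_0=1$ and $M_1=0$. Let $(Y_k')_k$ be an independent copy of $(Y_k)_k$. By A2, $|\langle Y_k,Y_k'\rangle|\le\Sigma^2$ and $\mathbb E\langle Y_k,Y_k'\rangle^2\le\Sigma^2$. For $i\ge2$, the Cauchy-Schwarz inequality on the first two factors gives

$$|\mathbb E[Y_{k_1}\otimes\dots\otimes Y_{k_i}]|^2=\mathbb E\prod_{l=1}^i\langle Y_{k_l},Y_{k_l}'\rangle\le\Sigma^{2(i-1)}.$$

By Leibniz's rule, multiplication by $M_i/i!$ has order 0 and size $(4/3)^i\Sigma^{i-1}/i!\le\Sigma^{i-1}$.

Finally, writing $G=\nabla U+\xi$ in (S6) gives

$$A_jf=\sum_{i=0}^j\frac{(-1)^i}{i!(j-i)!}\langle M_i,P_{j-i}D^if\rangle.$$

Thus $A_j^*=(D^*)^jB_j$ with

$$B_ju=\sum_{i=0}^j\frac{(-1)^i}{i!(j-i)!}W_{j-i}(M_iu).$$

The $i$-th term has order $j$ and size $(2p)^j\Sigma^{j-1}/(j-i)!$. Summing over $i$ proves the lemma. ∎

For the remainder, a less precise power of $\Sigma$ is enough.

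**Lemma S4.** *Let $f\in C_c^\infty$ with $|f|\le1$, let $0\le t\le1/(8\Sigma)$, and let $i+2j\le2n+2$. Then*

$$|\pi(u\,\partial_t^jQ_tf)|\le(10\Sigma p^2)^j\|u\|_{(i)}.$$

*Proof.* Condition on $G$, and let $\Phi(x)=x-tG(x)$. We have $|D^kG|\le2\Sigma k!$ for $k\ge1$, so multiplication by the Jacobian of $G$ has order 0 and size $4\Sigma$. By a Neumann series, multiplication by the inverse Jacobian $(D\Phi)^{-1}$ has order 0 and size 2. For $g$ with bounded derivatives of all orders,

$$\pi\big(\langle v,(Dg)\circ\Phi\rangle\big)=\pi\big(D^*\{(D\Phi)^{-1}v\}\;g\circ\Phi\big).$$

Removing one derivative from $g$ therefore applies to $v$ an operator of order 1 and size $2p$.

Tensoring with $\mathrm{Id}$ has order 0 and size $\Sigma$. Since $\nabla U\otimes u=D^*(\mathrm{Id}\otimes u)+Du$, tensoring with $G$ has order 1 and size $3\Sigma p$.

Expand (S6) by the binomial formula. The term with $a$ Laplacians pairs $\mathrm{Id}^{\otimes a}\otimes G^{\otimes(j-a)}u$ with $(D^{j+a}e^{t\Delta}f)\circ\Phi$. Remove all $j+a$ derivatives, and use $|e^{t\Delta}f|\le1$. The total order is $2j$, and the total size is

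$$\sum_a\binom ja\Sigma^a(3\Sigma p)^{j-a}(2p)^{j+a}=(10\Sigma p^2)^j.\qquad∎$$

### S2.3 Proof of Theorem 1

**The coefficients.** Set $u_0=1$, and let $u_k$ be the centered solution of

$$D^*Du_k=\sum_{j=1}^kA_{j+1}^*u_{k-j}=D^*D^*\sum_{j=1}^k(D^*)^{j-1}B_{j+1}u_{k-j}.\tag{S7}$$

These functions depend on neither $n$ nor $\gamma$. By Lemma S3, $(D^*)^{j-1}B_{j+1}$ has order $2j$ and size $6(2\Sigma p^2)^j$. Lemma S2 then gives, for $k\le n$,

$$\|u_k\|_{(2k)}\le c\sqrt{1+\rho C_P}\,\sum_{j=1}^k(2\Sigma p^2)^j\|u_{k-j}\|_{(2k-2j)}.$$

If $a_0=1$ and $a_k\le C\sum_{j=1}^kx^ja_{k-j}$, then $a_k\le((1+C)x)^k$ by induction. Hence

$$\|u_k\|_{(2k)}\le(c\Theta n^2)^k\qquad(k\le n).\tag{S8}$$

Taking $k=n$ proves the first claim of the theorem.

**Approximate invariance.** Let $\nu_n=\sum_{k<n}\gamma^ku_k\pi$, with $\gamma\le1/(8\Sigma)$. Take $f\in C_c^\infty$ with $|f|\le1$. Expand $t\mapsto\pi(u_kQ_tf)$ at zero up to degree $n-k$, with a remainder of order $n+1-k$. Differentiation under the integral is allowed because the Poincaré inequality gives $\pi$ moments of all orders.

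By (S7), all polynomial terms in $(\nu_nQ_\gamma-\nu_n)(f)$ cancel. Lemma S4 and (S8) bound the remainders, so

$$\|\nu_nQ_\gamma-\nu_n\|_{\rm TV}\le\gamma^{n+1}\sum_{k<n}(10\Sigma p^2)^{n+1-k}(c\Theta n^2)^k\le(c_1\Theta n^2\gamma)^{n+1}.\tag{S9}$$

Here $c_1\ge4$ is an absolute constant, chosen at least as large as the constant in (S8).

**Comparison with $\pi_\gamma$.** Apply these estimates with $m=n+1$ in place of $n$, and suppose that $\eta=c_1\Theta m^2\gamma\le1/2$. The signed measure $\nu_m$ has mass 1, and its density has $L^2(\pi)$ norm at most 2. By (S9) and A3, for every $k$,

$$\|\nu_m-\pi_\gamma\|_{\rm TV}\le\|\nu_m-\nu_mQ_\gamma^k\|_{\rm TV}+\|\nu_mQ_\gamma^k-\pi_\gamma\|_{\rm TV}\le k\eta^{m+1}+4R^2e^{-k\gamma/\tau}.$$

Choose $k=\lceil\tau m/(\gamma\eta)\rceil$, and use $e^{-1/\eta}\le\eta$. Since $\|\nu_m-\nu_n\|_{\rm TV}\le\eta^n$, we obtain

$$\|\nu_n-\pi_\gamma\|_{\rm TV}\le(2c_1\tau\Theta m^3+4R^2+1)\eta^n.$$

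For a large enough absolute constant $c_0$, the condition $\gamma\le1/(c_0\Theta n^2)$ implies $\eta\le1/2$, and the right side is at most $H(c_0\Theta n^2\gamma)^n$. ∎

### S2.4 Proof of Theorem 2

By Lemma 1, $c_0\Theta n^2\gamma_j\le1/3$ for every $j$. Theorem 1 and Lemma 1 then give $\|\sum_jw_j\pi_{\gamma_j}-\pi\|_{\rm TV}\le3^{1-n}H$. By A3, from iteration $K_j$ onward the law of chain $j$ is within $2R^2e^{-T/\tau}$ of $\pi_{\gamma_j}$. This proves the bound on the bias.

For a stationary chain with step size $\gamma_j$, A3 gives

$$|\mathrm{Cov}(f(\theta_0),f(\theta_k))|\le\min(1,2R^2e^{-k\gamma_j/\tau}).$$

The sum over $k$ is at most $c\tau\log(2R)/\gamma_j$. An average over $K_j$ iterations therefore has variance at most $c\tau\log(2R)/T$.

The non-stationary start adds at most $8\min(1,R^2e^{-T/\tau})\le c\tau\log(2R)/T$ to the mean squared deviation from $\pi_{\gamma_j}(f)$. Minkowski's inequality over $j$ proves the MSE bound, for any dependence between the chains. ∎

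## S3 Lower Bounds

### S3.1 Proof of Theorem 3a

Let $b$ denote the worst-case bias of a rule on $\mathcal U$. Suppose that the claim fails. Then, for every large $M$, there is a rule with $b\le\exp(-M^2(1+V)^{1/4})$. Put

$$\ell=M(1+V)^{1/4},\qquad\mu=\delta_0-\sum_jw_j\delta_{\gamma_j}.$$

Then $M\le\ell$, $\sqrt V\le\ell^2/M^2$ and $\|\mu\|_{\rm TV}\le\ell^2$. Moreover,

$$\Big|\int\pi_t(f)\,\mu(dt)\Big|\le e^{-M\ell}\qquad(U\in\mathcal U,\ |f|\le1).\tag{S10}$$

We let $M\to\infty$. A quantity is called *negligible* if, for every fixed $C$, it is eventually bounded by $e^{-C\ell}$, uniformly in the parameters under consideration. This property survives multiplication by $e^{\mathcal O(\ell)}$ and raising to a fixed positive power.

For a unit segment $J\subset\mathbb C$ with endpoint $o$, let

$$\Omega=\{z:0<|z-o|\le6,\ \mathrm{dist}(z,J)\ge|z-o|/2\}.$$

**Lemma S5.** *Let $F$ be holomorphic off $J$, and bounded by $e^{\mathcal O(\ell)}$ at distance at least $\ell^{-3}$ from $J$. Let $z\in\Omega$ with $|z-o|\ge\ell^{-2}$. Suppose that $F$ is negligible on a segment $I=o+[1,2]z_0\subset\Omega$, where $|z_0|/|z-o|$ lies between two positive absolute constants. Then $F(z)$ is negligible.*

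*Proof.* Let $r=|z-o|$, and work in the domain $\{\zeta:|\zeta-o|<cr,\ \mathrm{dist}(\zeta,J)>r/c\}$ with $c$ large. The two-constants theorem [20] gives $|F(z)|\le(\sup_I|F|)^h(\sup|F|)^{1-h}$, where $h$ is the harmonic measure of $I$ seen from $z$.

Any point of $\Omega$ can be rotated about $o$, within $\Omega$, to the ray opposite to $J$. So $z$ is joined to the midpoint of $I$ by a chain of a bounded number of discs in the domain, with radii comparable to $r$. The length of $I$ is also comparable to $r$. By Harnack's inequality, $h$ is bounded below by an absolute constant. ∎

We will also use the inequality

$$|\zeta-1|\le|\zeta-y|+1-y\le2|\zeta-y|\qquad(|\zeta|\ge1,\ 0\le y\le1).\tag{S11}$$

**Step 1: linear response.** For $\alpha\in[1/3,2/3]$ and $t\in[0,1]$, set $q=1-\alpha t$ and $v=2/(1+q)$. Define probability measures on $[0,1]$ by

$$\lambda_t=(1-q)\sum_{m\ge1}q^{m-1}\delta_{q^m}\quad(t>0),\qquad\lambda_0=\text{Lebesgue measure}.$$

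Given $0<r\le\sqrt M\,\ell$ and $1/6\le L\le\ell$, choose $0\le k\le k'$ with

$$(k'-k)^2=2\alpha r,\qquad kk'=\alpha rL.$$

Then $\sqrt{r/2}\le k'\le3M^{1/4}\ell$. Let $\eta=e^{-M\ell/2}$, and consider

$$U'(x)=\alpha x+\eta\cos(kx+\phi),\qquad f(x)=\sin(k'x+\phi).$$

Since $\eta k^m\le\eta e^km!$ and $\eta e^k\to0$, this potential belongs to $\mathcal U$ for large $M$. So does the Gaussian potential obtained by setting $\eta=0$.

For $t>0$, let $\tilde X$ and $X$ be the stationary perturbed and Gaussian chains with step size $t$, driven by the same noise. They exist because both recursions are contractions, and they satisfy

$$\tilde X_0-X_0=-\frac\eta\alpha(1-q)\sum_{m\ge1}q^{m-1}\cos(k\tilde X_{-m}+\phi).$$

Hence $|\tilde X_m-X_m|\le3\eta$ for all $m$. Taylor's formula gives, uniformly in $t$,

$$\mathbb Ef(\tilde X_0)-\mathbb Ef(X_0)=-\frac{\eta k'}\alpha(1-q)\sum_{m\ge1}q^{m-1}\mathbb E[\cos(kX_{-m}+\phi)\cos(k'X_0+\phi)]+\mathcal O(\eta^2k'^2).$$

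Add the identities for $\phi=0$ and $\phi=\pi/2$. The chain $X$ has variance $v/\alpha$ and correlation $q^m$ at lag $m$, so

$$\mathbb E\cos(kX_{-m}-k'X_0)=e^{-rv(1+L(1-q^m))}.$$

At $t=0$, the same calculation applies to the two stationary diffusions. The sum becomes an integral against $\alpha e^{-\alpha s}ds$, and the substitution $y=e^{-\alpha s}$ produces $\lambda_0$.

Integrate against $\mu$, apply (S10) to both potentials, and divide by $\eta k'$. We find that

$$\sqrt r\iint e^{-rv(1+L(1-y))}\,\lambda_t(dy)\,\mu(dt)\quad\text{is negligible.}\tag{S12}$$

**Step 2: rational functions of the step size.** Let $i$ be an integer with $0\le i\le\ell^{2/3}$. Integrate the double integral in (S12) against $r^i\,dr/i!$ over $(0,\infty)$. The range $r\le\sqrt M\,\ell$ is negligible by (S12). The remaining range contributes at most $\|\mu\|_{\rm TV}2^{i+1}e^{-\sqrt M\ell/2}$, which is also negligible. Setting $\zeta=1+1/L$ and multiplying by $L^{i+1}\le e^{o(\ell)}$, we see that

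$$F_i(\zeta)=\iint\{v(\zeta-y)\}^{-i-1}\,\lambda_t(dy)\,\mu(dt)$$

is negligible on $[1+1/\ell,7]$.

Apply Lemma S5 with $J=[0,1]$, $o=1$ and $z_0=|\zeta-1|$. By (S11), it shows that $F_i$ is negligible on the circle $|\zeta|=1+1/\ell$. The Laurent coefficient of $\zeta^{-i-j}$ in $F_i$ is

$$\binom{i+j-1}i\int v^{-i-1}\Psi_j(q)\,\mu(dt),\qquad\Psi_j(q)=\int y^{j-1}\lambda_t(dy)=\frac{q^{j-1}}{1+q+\dots+q^{j-1}}.$$

For $1\le j\le20\ell^2$, Cauchy's estimate loses only a factor $(1+1/\ell)^{i+j}=e^{\mathcal O(\ell)}$. Since $1/v=(1+q)/2$, we conclude that

$$\int(1+q)P(q)\Psi_j(q)\,\mu(dt)\quad\text{is negligible}\tag{S13}$$

for these $j$ and every polynomial $P$ of degree at most $\ell^{2/3}$ with coefficients $e^{\mathcal O(\ell)}$.

We have $\Psi_1=1$, and $\mu(1)$ is negligible by (S10) with $f=1$. So every polynomial in $q$ of degree at most $\ell^{2/3}+1$ with coefficients $e^{\mathcal O(\ell)}$ also has a negligible integral.

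**Step 3: isolating the poles.** Define

$$S(z)=\int\frac{\mu(dt)}{z-t},$$

which does not depend on $\alpha$. From now on, $\Omega$ refers to $J=[0,1]$ and $o=0$.

Let $\omega$ range over the $j$-th roots of unity other than 1, and put $z_\omega=(1-\omega)/\alpha$. Then $q-\omega=\alpha(z_\omega-t)$, and $z_\omega\in\Omega$ by (S11). The partial fraction expansion of $\Psi_j$ is

$$\Psi_j(q)=1+\frac1j\sum_\omega\frac{\omega-1}{q-\omega}.$$

Insert it in (S13) and discard the polynomial part, which is negligible by Step 2. This shows that

$$\sum_\omega(\omega^2-1)P(\omega)S(z_\omega)\quad\text{is negligible.}\tag{S14}$$

We claim, successively for $a=1,2,3,4$, that $S$ is negligible on $\Omega\cap\{|z|\ge\ell^{-a/2}\}$. Take $z$ in this set. Put $j=\lceil18/|z|\rceil\in[3,20\ell^2]$ and $\omega_1=e^{2\pi\mathrm i/j}$. Let $P$ be the monic polynomial whose roots are those $\omega\ne\omega_1$ for which

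$$|1-\omega|\le2\ell^{-(a-1)/2}.$$

Its degree is $\mathcal O(\sqrt\ell)$ and its coefficients are $e^{\mathcal O(\sqrt\ell)}$, so it is admissible in (S14).

If $a=1$, all terms of (S14) other than that of $\omega_1$ vanish. If $a>1$, each of them either vanishes or has $|z_\omega|\ge\ell^{-(a-1)/2}$, and is then negligible by the previous stage. Distinct $j$-th roots of unity are at least $4/j$ apart, so

$$|(\omega_1^2-1)P(\omega_1)|\ge j^{-\mathcal O(\sqrt\ell)}\ge e^{-o(\ell)}.$$

Therefore $S((1-\omega_1)/\alpha)$ is negligible for all $\alpha\in[1/3,2/3]$. These points form the segment $[1,2]z_0$ with $z_0=\frac32(1-\omega_1)$, and $|z_0|$ is comparable to $|z|$. Lemma S5 shows that $S(z)$ is negligible. There are only four stages, so all the bounds remain uniform.

**Step 4: the contradiction.** By Step 3, $S$ is negligible on the disc with center $-2\ell^{-2}$ and radius $\ell^{-2}$. Put $y(t)=(1+\ell^2t/2)^{-1}$. Cauchy's estimates at the center show that $\int y(t)^m\mu(dt)$ is negligible for $1\le m\le\ell+2$.

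Write $y(t)=\cos^2\psi$, with $\tan\psi=\ell\sqrt{t/2}$. For an odd integer $m\in[\ell,\ell+2]$, let

$$\varphi(t)=\cos^2\psi\;\frac{\sin m\psi}{m\sin\psi}.$$

This is a polynomial in $y(t)$ of degree at most $m$, with no constant term and with coefficients $e^{\mathcal O(\ell)}$. So $\mu(\varphi)$ is negligible. On the other hand, $\varphi(0)=1$ and

$$|\varphi(t)|\le\frac1{m\tan\psi}\le\frac{\sqrt2}{\ell^2\sqrt t}.$$

Consequently,

$$\mu(\varphi)\ge1-\frac{\sqrt{2V}}{\ell^2}\ge1-\frac{\sqrt2}{M^2}.$$

This is a contradiction for large $M$. ∎

### S3.2 Proof of Theorem 3b

Take $U(x)=x^2/2$ and $f=\sin$. The stationary chain with step size $\gamma_j$ is Gaussian with variance $v\in[1,2]$. The covariance of $f$ at lag $k$ is

$$e^{-v}\sinh\big(v(1-\gamma_j)^k\big)\ge(1-\gamma_j)^k/4.$$

It is nonnegative, and at least $1/8$ for $k\le1/(2\gamma_j)$. Since $K_j\gamma_j\ge1$, the $j$-th average has variance at least $c/(K_j\gamma_j)$. By independence and the Cauchy-Schwarz inequality, the estimator has variance at least

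$$c\sum_j\frac{w_j^2}{K_j\gamma_j}\ge\frac{cV}K.$$

Let $c_2$ be the constant in part a). The worst-case MSE is therefore at least

$$\max\big\{cV/K,\ \exp(-2c_2(1+V)^{1/4})\big\}.$$

If $V\le1$, or if $4c_2(1+V)^{1/4}\le\log K$, the second term is at least $cK^{-1/2}$. Otherwise $V\ge c\log^4K$. In both cases the maximum is at least $c\log^4K/K$. ∎
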